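# Straight Lines Cannot Replace the Sierpiński–Knopp Curve: Critical Wasserstein Control by Slicing and Applications to Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sierpiński–Knopp (SK) Wasserstein distance compares persistence diagrams by sorting their points along a space-filling curve. It controls the 2-Wasserstein distance with a constant that does not depend on the number of points. This paper asks whether sorting along straight lines, as in the sliced Wasserstein distance $\mathrm{SW}$, gives the same guarantee. We show that it does not, even if the best direction is chosen for each pair of diagrams. The counterexample is an iterated Kakeya-type construction. The failure is very slow: for $N$ points, the loss is $O(\log\log N)$. It is also specific to the plane: on the unit ball of $\mathbb R^d$, the inequality $W_d^d\le C_d\,\mathrm{SW}$ holds if and only if $d\ne2$. For $d\ge2$, the best previous bound at this critical exponent lost a logarithm.

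## 1 Introduction

Persistence diagrams summarize the topology of a dataset by finitely many points in a triangle. Their standard comparison, the 2-Wasserstein distance $W_{2,\Delta}$, requires a planar assignment. A common way to avoid this cost is to encode each point by a real number and to match the codes by sorting.

Tchitchek and Tierny [17] take as code the first time at which the SK curve visits the point. The resulting one-dimensional cost $d_{\mathrm{SK}}^2$ satisfies
$$W_{2,\Delta}(X,Y)^2\le 2\,d_{\mathrm{SK}}(X,Y)^2\tag{1}$$
for normalized diagrams of any size. Their encoding is necessarily discontinuous, because it maps a triangle injectively into a line. The sliced Wasserstein distance [8] uses the same diagonal augmentation and the same one-dimensional cost, but its codes are linear projections, which are Lipschitz. This raises a natural question: *is the curve needed for (1), or do straight lines already give such a bound?*

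We prove that lines do not suffice, that they fail by at most a doubly logarithmic factor, and that they suffice in every other dimension.

### 1.1 Related work

Two lines of work are relevant: *(i)* comparisons between sliced and ordinary transport, and *(ii)* endpoint phenomena in $L^1$.

**(i) Sliced and ordinary transport:** Carrière, Cuturi and Oudot [8] bound the diagram 1-Wasserstein distance by $O(N^2)\,\mathrm{SW}$. For probability measures on the unit ball of $\mathbb R^d$, Bonnotte [5] proved $W_1\lesssim\mathrm{SW}^{1/(d+1)}$. Carlier, Figalli, Mérigot and Wang [7] found the sharp exponent $1/d$. The max-sliced counterpart is due to Bobkov and Götze [3], and its sharpness to Niles-Weed and Shkrob [13].

The closest work is that of Zighem [20], who determines the sharp exponents for all $p$. For $d\ge2$, he shows that $W_p^p\lesssim\mathrm{SW}$ holds when $p>d$ and fails when $p<d$. At the critical value he obtains
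$$W_d^d\lesssim \mathrm{SW}\,\log(e+1/\mathrm{SW})\tag{2}$$
[20, Lemmas 3.2 and 3.4, Remark 3.6]. The analogue of (1) is exactly this critical case, with $d=2$, so the exponents alone cannot decide our question.

**(ii) Endpoint phenomena in $L^1$:** Our counterexample draws on two classical ideas. One is the sliding of thin triangles of Besicovitch and Perron [1, 15], which Fefferman [10] used to disprove a norm inequality. The other is the repeated use of the same positive mass, as in laminate proofs [9] of Ornstein's non-inequality [14].

Our planar upper bound uses Maz'ya's truncation method [12], extrapolation in the manner of Yano [19], and an inequality of Bołbotowski and Bouchitté [4]. For $d\ge3$ we use Zighem's multiscale inequality, together with the principle that a spectral constraint on an $L^1$ function improves summability over scales. That principle appears in work of Bourgain and Brezis [6] and Stolyarov [16].

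### 1.2 Contributions

- *A separation between the SK curve and all linear encodings.* The ratio of $W_{2,\Delta}^2$ to the largest one-dimensional cost over all directions is unbounded on normalized diagrams (Theorem A.4).
- *A doubly logarithmic bound in the plane.* For $d=2$, the logarithm in (2) can be replaced by a double logarithm (Theorem A.5). For diagrams, the loss is $O(\log\log N)$ (Corollary A.6).
- *The critical inequality in all other dimensions.* For $d\ge3$, the logarithm in (2) can be removed (Theorem A.8).

## 2 Preliminaries

This section fixes the distances and coordinates used throughout. We write $B_R$ for the closed ball of radius $R$ and $\langle s\rangle=(1+|s|^2)^{1/2}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the dimension.

### 2.1 Metrics for persistence diagrams

A normalized diagram is a finite sum of unit Dirac masses in $\{0\le x<y\le1\}$. Let $\Pi$ be the orthogonal projection onto the diagonal $\Delta$. The quantity $W_{p,\Delta}(X,Y)^p$ is the least cost of a partial matching, where a matched pair costs $|z-z'|^p$ and an unmatched point costs $|z-\Pi z|^p$. We write $W_p$ for the ordinary Wasserstein distance between measures of equal mass.

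The augmented diagrams are $\bar X=X+\Pi_\#Y$ and $\bar Y=Y+\Pi_\#X$. They satisfy $W_{2,\Delta}(X,Y)\le W_2(\bar X,\bar Y)$. If $\iota$ is the first-hit selector of the SK curve, then $d_{\mathrm{SK}}(X,Y)^2=W_1(\iota_\#\bar X,\iota_\#\bar Y)$.

### 2.2 Linear encodings

Let $\mu,\nu$ be measures of equal mass on $\mathbb R^d$, and let $\sigma=\mu-\nu$. The cost in a unit direction $\theta$ is
$$w_\theta=W_1(\theta_\#\mu,\theta_\#\nu)=\int\big|\sigma\{z\cdot\theta\le t\}\big|\,dt .$$
Its mean over the sphere is $\mathrm{SW}(\mu,\nu)$, and its supremum is $\mathrm{MSW}(\mu,\nu)$. The diagram distance of [8] is $\mathrm{SW}(\bar X,\bar Y)$.

For $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and a slope $s\in\mathbb R^{d-1}$, put
$$\pi_sz=x-s\cdot y,\qquad u(t,s)=\sigma\{\pi_s\le t\},\qquad R_sf(t)=\int f(t+s\cdot y,y)\,dy .$$
For $\theta=(1,-s)/\langle s\rangle$ we have $\|u(\cdot,s)\|_1=\langle s\rangle w_\theta$, and surface measure is $\langle s\rangle^{-d}ds$. The Fourier transform in $t$ satisfies $i\xi\,\hat u(\xi,s)=\hat\sigma(\xi,-\xi s)$.

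Fix a Schwartz function $\beta(s)$ with spectrum in $B_1$ and with $\beta\ge1$ for $|s|\le2\sqrt d$. If $\sigma$ is supported in $B_2$, these identities give
$$\|\beta u\|_{L^1(\mathbb R^d)}\le C\,\mathrm{SW}(\mu,\nu),\qquad \operatorname{spec}(\beta u)\subset\{(\xi,\eta):|\eta|\le2|\xi|+1\}.\tag{3}$$

## 3 Failure of 2-Wasserstein control by linear encodings

In this section we describe the counterexample and its consequences. The formal statements and proofs are in Appendix A.1.

### 3.1 Overview

We construct a signed density $\sigma$ for which $\sup_s\|u(\cdot,s)\|_1$ stays bounded while $W_2(\sigma_+,\sigma_-)$ grows. In our construction $u(\cdot,s)$ has integral zero, so rearranging its positive part does not change its norm. We view this positive part as a supply of lines $x=t+sy$, and rearrange it in three layers.

**(i) Opening corridors.** A pencil of lines through one point is cut into thin pencils. Each is slid along its own axis to a vertex higher by $h$. Narrow corridors open between neighbouring pencils, and $\sigma$ is large and positive along one edge of each corridor. This forces a transport cost of order $h\log(1/h)$. A fraction $O(h\log(1/h))$ of the lines is scattered, but their weight remains positive.

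**(ii) Concentrating the cost.** The move can be repeated about $1/(h\log(1/h))$ times before half of the lines are scattered. The total cost is then bounded below independently of $h$. It is located in a horizontal strip of height $O(1/\log(1/h))$.

**(iii) Reusing the lines.** Almost all of the space, and all of the supply, are still available. We repeat the construction above and below the thin strip, and so on. Each generation adds a fixed amount to $W_2^2$.

### 3.2 Consequences for diagrams

Discretizing $\sigma_\pm$ gives
$$\sup_{X\ne Y}\frac{W_{2,\Delta}(X,Y)^2}{\mathrm{MSW}(\bar X,\bar Y)}=\infty$$
(Theorem A.4). Hence no probability law on directions gives an analogue of (1), even if the law depends on the pair of diagrams. By (1), the ratio $d_{\mathrm{SK}}^2/\mathrm{MSW}$ is also unbounded.

## 4 Controlling the Wasserstein distance with linear encodings

This section presents the positive results, which are proved in Appendices A.2 and A.3.

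### 4.1 The plane

For normalized diagrams with $N=|X|+|Y|$ points, Corollary A.6 gives
$$W_{2,\Delta}(X,Y)^2\le C\log\log(16+N)\;\mathrm{SW}(\bar X,\bar Y).$$
The proof decomposes a primitive of $u$ according to its size. The number of scales then enters only through an $L^2$ estimate, and extrapolation reduces its effect to a logarithm.

### 4.2 Other dimensions

In $\mathbb R^d$, a $1/d$-Hölder space-filling curve controls $W_d^d$ by the argument of [17]. Theorem A.8 shows that linear encodings do so too when $d\ge3$.

The reason is a comparison of dimensions. In the space of hyperplanes, the test functions for $W_d^d$ can be large only on sets of dimension one. By (3), the function $u$ must spread over the $d-1$ slope variables. For $d\ge3$, this mismatch prevents the same part of $u$ from being counted at many scales.

Together with [20], we obtain a complete classification. For $1\le p<\infty$ and probability measures on $B_1\subset\mathbb R^d$,
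$$W_p^p\le C_{p,d}\,\mathrm{SW}\quad\text{holds if and only if}\quad p>d\ \text{ or }\ p=d\ne2 .$$

## 5 Limitations

We do not determine the exact growth of the best constant for $N$-point diagrams. It tends to infinity and is $O(\log\log N)$, but our construction gives no explicit lower rate. The diagrams it produces are far too large for experiments, so the separation concerns worst-case guarantees only. We also do not treat the critical cases in [20] where the one-dimensional cost is $W_q$ with $q>1$.

## 6 Conclusion

The size-independent control of the 2-Wasserstein distance by $d_{\mathrm{SK}}$ cannot be obtained from linear projections. They miss it by an unbounded but at most doubly logarithmic factor. The plane, where persistence diagrams live, is the only dimension in which this happens. The exact planar rate remains open.

# Appendices

## A Proofs

### A.1 The planar counterexample

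**Potentials.** For a compactly supported $\Phi\in L^1(\mathbb R^2)$, set
$$T_s\Phi=(R_s\Phi)'',\qquad\|\Phi\|_*=\sup_{s\in\mathbb R}\|T_s\Phi\|_{\mathrm{TV}} .$$
Every $T_s\Phi$ below is a finite measure. It has total mass zero, so its norm is twice the mass of its negative part.

If $\Phi\in C_c^\infty$ and $\sigma=\partial_x^3\Phi$, then $u(\cdot,s)=T_s\Phi$ and the $y$-marginal of $\sigma$ vanishes. Hence
$$\mathrm{MSW}(\sigma_+,\sigma_-)\le\|\Phi\|_* .\tag{4}$$

**Certificates.** A *certificate* for $\Phi$ is a compact set $Z$ near which $\Phi$ is smooth and on which $\partial_x^3\Phi>0$. Its *gain* is
$$\mathcal G(\Phi,Z)=\int_Z\operatorname{dist}(z,Z^c)^2\,\partial_x^3\Phi(z)\,dz .$$
Gains are superadditive over disjoint certificates. For $\Phi\in C_c^\infty$, all the mass of $\sigma_+$ in $Z$ must leave $Z$, so
$$W_2(\sigma_+,\sigma_-)^2\ge\mathcal G(\Phi,Z).\tag{5}$$

**Rescaling.** Given a vertex $z_0=(x_0,y_0)$, a slope $s_0$ and a width $r$, put
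$$\Phi[z_0,s_0,r](x,y)=r\,\Phi\Big(\frac{x-x_0-s_0(y-y_0)}r,\;y-y_0\Big).$$
Its *axis* is the line $x-x_0=s_0(y-y_0)$. By substitution, $T_s(\Phi[z_0,s_0,r])$ is the image of the measure $T_{(s-s_0)/r}\Phi$ under $t\mapsto\pi_sz_0+rt$.

Fix a smooth cutoff $\zeta$ supported in $B_1$ and equal to $1$ on $B_{1/2}$.

**Lemma A.1 (Two building blocks).**

(a) *For smooth $\chi$ supported in $[-8,8]$, let*
$$G_\chi(x,y)=\frac{\zeta(x,y)}{2\pi^2}\int\chi(s)\log|x-sy|\,ds .$$
*Then $T_sG_\chi=\chi(s)\delta_0+e(t,s)\,dt$, where $e$ vanishes for $|t|>\langle s\rangle$ and $|\partial_te|\le C\langle s\rangle^{-4}$.*

(b) *There is a function $E$ with $T_sE=p(t,s)\,dt-\langle s\rangle^{-2}\delta_0$, where $p\ge0$ everywhere and $p\ge c\langle s\rangle^{-3}$ for $|t|\le3\langle s\rangle$.*

*Both functions are supported in $B_4$ and smooth off the origin. Their derivatives of order $k=1,2,3$ are bounded by $C|z|^{-k}$. The constants for $G_\chi$ depend only on bounds for finitely many derivatives of $\chi$.*

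*Proof.* (a) Write $G_\chi=\zeta\mathcal K$. The function $\mathcal K$ is clearly smooth for $|x|>8|y|$. It is also smooth for $y\ne0$, since $\chi*\log|\cdot|$ is smooth. Its derivatives of order $k\ge1$ are homogeneous of degree $-k$.

The Fourier transform of $\log|\cdot|$ is $-\pi/|\xi|$ for $\xi\ne0$. Hence $\hat{\mathcal K}(\xi,\eta)=-\xi^{-2}\chi(-\eta/\xi)$ off the origin. The fifth derivatives of $(1-\zeta)\mathcal K$ are integrable, so $|\hat G_\chi-\hat{\mathcal K}|\le C|(\xi,\eta)|^{-5}$ there. Also $|\hat G_\chi|\le C$.

Therefore $\hat e(\xi,s)=-\xi^2\hat G_\chi(\xi,-s\xi)-\chi(s)$ satisfies
$$|\hat e(\xi,s)|\le C\langle s\rangle^{-2}(1+|\xi|\langle s\rangle)^{-3}.$$
Fourier inversion bounds $\partial_te$. The support property follows from that of $\zeta$.

(b) Let $\varphi$ be a smooth radial probability density that is positive exactly on $\{|z|<4\}$. Put $E=\frac1{2\pi}\log|\cdot|*(\varphi-\delta_0)$. By Newton's theorem, $E$ vanishes outside $B_4$. Its Laplacian is $\varphi-\delta_0$, so $\langle s\rangle^2T_sE=R_s\varphi-\delta_0$. Finally, $R_s\varphi(t)=\langle s\rangle^{-1}R_0\varphi(t/\langle s\rangle)$. ∎

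**Lemma A.2 (Elementary move).** *There are absolute constants $\gamma,c_0,C_0>0$ with the following property. For every small $h>0$ there exist*

- *a function $D\in L^1$, supported in $[-6,6]\times[-4,4]$ and smooth off $(0,0)$ and $(0,h)$;*
- *continuous functions $m,q\ge0$ with $\operatorname{supp}m\subset(-\frac12,\frac12)$ and $q(s)=O_h(\langle s\rangle^{-2})$,*

*such that*
$$T_sD\ge m(s)\delta_{-sh}-(m+q)(s)\delta_0,\qquad\sum_{i\in\mathbb Z}(m+q)(s-i)\le1,\qquad\int m\ge1-C_0h\log\tfrac1h .\tag{6}$$
*Moreover, on the parallelogram*
$$Q=\{(\tfrac\alpha2+\xi,\;h+\alpha):\ h\le\alpha\le\sqrt h,\ \ \gamma h\le\xi\le2\gamma h\},$$
*we have*
$$\partial_x^3D-2\sum_{i\ne0}\big|\partial_x^3\big(D[0,i,1]\big)\big|\ge\frac{c_0}{\alpha h^2}.\tag{7}$$

*Proof.* We choose absolute constants $A_1\ge1$, $A_2\ge2$ and $\gamma\le1/8$, in this order, and then take $h$ small.

*Step 1: definition.* Let $\kappa\ge0$ be smooth, with $\kappa(v)=0$ for $v\le1$, with $\kappa(v)\le1-1/v$ for $v\ge1$, and with equality for $v\ge2$. Put
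$$b(s)=\tfrac14-s^2,\qquad m(s)=\kappa\big(b(s)/(A_2h)\big).$$
The bound on $\int m$ follows by integration. On $(-\frac12,\frac12)$ we have $|m^{(k)}|\le C_kb^{-k}$, with $C_k$ independent of $A_2$ and $h$.

Using a fixed smooth partition of unity, write $m=m_++m_-$ with $m_\pm\ge0$ and $m_\pm=m$ for $\pm s\ge\frac14$. Then split each part by a smooth dyadic partition into pieces on which $r/2\le b\le2r$. This gives
$$m_\pm(s)=\sum_r\chi_{\pm,r}\Big(\frac{s\mp1/2}r\Big),$$
where $r$ runs over the powers of two in $[A_2h/2,1]$. The functions $\chi_{\pm,r}$ are supported in $[-8,8]$, and their derivatives are bounded independently of $r,A_2,h$. Define
$$D=\sum_{\pm,r}\Big(G_{\chi_{\pm,r}}[(0,h),\pm\tfrac12,r]-G_{\chi_{\pm,r}}[0,\pm\tfrac12,r]+\frac{A_1h}r\,E[0,\pm\tfrac12,r]\Big).$$

*Step 2: proof of (6).* Fix one summand, and use the coordinates $t'=t/r$ and $s'=(s\mp\frac12)/r$. The densities $e$ of its two $G$ blocks differ by a translation in $t'$ of length
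$$|s|h/r\le2(h/r)\langle s'\rangle\le2\langle s'\rangle .$$
Their difference is thus supported in $|t'|\le3\langle s'\rangle$ and bounded by $C(h/r)\langle s'\rangle^{-3}$. For $A_1$ large, it is dominated by $(A_1h/r)p$. Collecting the atoms gives the first inequality in (6), with
$$q(s)=A_1h\sum_{\pm,r}\frac r{r^2+(s\mp1/2)^2}.$$
For $|s|<\frac12$ and $A_2$ large,
$$\sum_iq(s-i)\le CA_1h\sum_r\frac r{r^2+b(s)^2}\le\frac{C'A_1h}{\max(b(s),A_2h)}\le\min\Big(1,\frac{A_2h}{b(s)}\Big)\le1-m(s).$$
Periodicity and continuity give the second inequality.

*Step 3: proof of (7).* Call $G_{\chi_{+,r}}[(0,h),\frac12,r]$ the *main blocks*. Their cutoffs equal $1$ near $Q$, because $\xi/r\le\frac14$ and $\alpha\le\sqrt h$. They therefore contribute
$$\frac1{\pi^2}\int\frac{m_+(s)\,ds}{(\xi+(\frac12-s)\alpha)^3}$$
to $\partial_x^3D$. The integrand is nonnegative.

Restrict the integral to $\frac12-s\in[\gamma h/\alpha,2\gamma h/\alpha]$. This range lies in $[\gamma\sqrt h,\frac14]$, so $m_+\ge\frac12$ on it for small $h$. The denominator is at most $(4\gamma h)^3$. Hence the main blocks contribute at least
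$$\frac1{128\pi^2\gamma^2\alpha h^2}.$$

Now take any other block of $D$ or of a shear $D[0,i,1]$. Its coefficient is at most $A_1$ in absolute value, and its vertex has height $0$ or $h$. At a point of $Q$ at horizontal distance $\xi'$ from its axis, its third derivative in $x$ is at most $Cr(\xi'+r\alpha)^{-3}$. The sum of this bound over dyadic $r$ is at most $C/(\alpha\xi'^2)$.

At height $h+\alpha$, the axes have abscissas
$$(i+\tfrac12)(\alpha+h)+\{-\tfrac h2,0,\tfrac h2\},\qquad i\in\mathbb Z .$$
These points are $h/2$-separated. Each carries at most four blocks of each width, and the point $\alpha/2$ carries only the main blocks. Since $\xi\le h/4$, the absolute values of all other contributions sum to at most $C/(\alpha h^2)$, with $C$ independent of $\gamma$. Taking $\gamma$ small proves (7). ∎

**Pencils.** A *pencil* $(z,M)$ consists of a vertex $z$ and a nonzero weight $M\ge0$ in $C_c((-2,2))$. Its *mass* is $\int M$. Its *double cone* is $\{z+v(s,1):s\in\operatorname{supp}M,\ v\in\mathbb R\}$, and its *forward cone* is the part with $v\ge0$.

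**Proposition A.3 (Fixed gain in an arbitrarily thin strip).** *Let $\Phi\in C_c^\infty(\mathbb R^2)$. Suppose that some $g\in C_c^\infty((-1,1)^2)$ satisfies*
$$0\le g(t,s)\le(T_s\Phi(t))_+,\qquad\iint g\ge1 .$$
*Let $J\subset[0,1]$ be a closed interval of positive length with midpoint $y_0$, and let $\eta>0$. Then there exist $\Phi'\in C_c^\infty$ and a certificate $Z\subset\{|y-y_0|\le\eta\}$ for $\Phi'$ such that*
$$\operatorname{supp}(\Phi'-\Phi)\subset[-4,4]\times J,\qquad\|\Phi'-\Phi\|_1\le\eta,\qquad\|\Phi'\|_*\le\|\Phi\|_*+\eta,$$
*and $\mathcal G(\Phi',Z)\ge c|J|$, where $c>0$ is absolute.*

*Proof.* Substitute $z=(0,y_0)+az'$ with $a=|J|/12$. This replaces each measure $T_s\Phi$ by an affine image, and we transport $g$ in the same way. Both $\|\Phi\|_*$ and $\iint g$ are preserved. Gains in the old coordinates are $a$ times those in the new ones.

We now work in the new coordinates, where $g$ is supported in $\{|t|<2/a,\ |s|<1\}$. It suffices to obtain a gain $c$ by a perturbation supported in $\{|x|\le2/a+20,\ |y|\le6\}$, with arbitrarily small errors.

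*Step 1: creating pencils.* For small $\tau>0$, put $[v]=\tau\lfloor v/\tau\rfloor$ and
$$\Phi_0(z)=\Phi(z)+\int\Big(G_{g(v,\cdot)}\big(z-([v],0)\big)-G_{g(v,\cdot)}\big(z-(v,0)\big)\Big)\,dv .$$
Let $\mathcal B_0$ consist of the pencils with vertices $(l\tau,0)$, $l\in\mathbb Z$, and weights $\int_{l\tau}^{(l+1)\tau}g(v,s)\,dv$, omitting zero weights. Their total mass is at least $1$. By Lemma A.1,
$$T_s\Phi_0=T_s\Phi-g(t,s)\,dt+\sum_{(z,M)\in\mathcal B_0}M(s)\delta_{\pi_sz}+O_g(\tau)$$
in total variation, uniformly in $s$. Also $\|\Phi_0-\Phi\|_1=O_g(\tau)$. Fix $\tau$ so that these errors are as small as required.

Next fix $h$ so small that
$$n=\big\lfloor(4C_0h\log\tfrac1h)^{-1}\big\rfloor\ge1\qquad\text{and}\qquad nh+\sqrt h<\min(\tau/3,\eta,1).$$

*Step 2: the induction.* For $k\le n$, we construct a function $\Phi_k$, a finite family of pencils $\mathcal B_k$ and a set $Z_k$ with the following properties.

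1. The function $\Phi_k$ is smooth on $\{y>kh\}$.
2. The pencils have vertices at height $kh$, and their forward cones are pairwise disjoint in $\{y\le\tau/3\}$.
3. The set $Z_k\subset\{0\le y\le kh+\sqrt h\}$ is a certificate for $\Phi_k$ and misses all their double cones.
4. There are measures $\epsilon_{k,s}\ge0$, of mass as small as required uniformly in $s$, such that
$$T_s\Phi_k\ge\sum_{(z,M)\in\mathcal B_k}M(s)\delta_{\pi_sz}-(T_s\Phi)_--\epsilon_{k,s}.$$

These hold for $k=0$ with $Z_0=\varnothing$. Given stage $k<n$, choose $\rho>0$ very small in terms of everything constructed so far, and put
$$\Phi_{k+1}=\Phi_k+\sum_{(z,M)\in\mathcal B_k}\ \sum_{i\in\mathbb Z}M(i\rho)\,D[z,i\rho,\rho].$$
The added function has $L^1$ norm $O(\rho)$, and property 1 holds.

For each $i$ with $M(i\rho)>0$, the pencil $(z,M)$ has a *child* with vertex $z+(i\rho h,h)$ and weight $M(i\rho)\,m(s/\rho-i)$. The children form $\mathcal B_{k+1}$. Let $Q_{z,i}$ be the image of $Q$ under $(x,y)\mapsto z+(\rho x+i\rho y,y)$.

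*Property 4.* By (6), the added terms supply the atoms of the children. The coefficient left at $\delta_{\pi_sz}$ is
$$M(s)-\sum_iM(i\rho)(m+q)(s/\rho-i)\ \ge\ -\sum_i|M(i\rho)-M(s)|\,(m+q)(s/\rho-i).$$
The right side tends to zero uniformly in $s$ as $\rho\to0$, because $M$ is bounded and uniformly continuous and $q$ decays quadratically.

*Disjointness.* In $\{|y|\le6\}$, the added supports and the children's double cones lie within $O(\rho)$ of the parent's double cone. The children's forward cones and the sets $Q_{z,i}$ lie within $O(\rho)$ of its forward cone. By compactness, for small $\rho$:

- all these sets miss $Z_k$;
- forward cones of children of different parents are disjoint in $\{y\le\tau/3\}$;
- each $Q_{z,i}$ misses all these sets for every other parent.

It remains to compare siblings. Translate $z$ to the origin and divide $x$ by $\rho$. At height $h+\alpha$ with $\alpha\ge0$, child $i$ lies in $i(\alpha+h)+[-\frac\alpha2,\frac\alpha2]$. Consecutive intervals are separated by gaps of length $h$, and $Q_{z,i}$ lies inside the gap to the right of child $i$. This proves property 2. It also shows that the $Q_{z,i}$ are pairwise disjoint and miss all new double cones.

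*Property 3 and the gain.* Keep the indices $i$ with $M(i\rho)\ge\frac18\int M$. Since $M$ is supported in an interval of length $4$, these satisfy $\sum\rho M(i\rho)\ge\frac13\int M$ for small $\rho$.

The support of $D[z,i'\rho,\rho]$ meets $Q_{z,i}$ only if $|i'-i|\le C/h$. For a kept index $i$ and small $\rho$, all such $i'$ satisfy $M(i'\rho)\le2M(i\rho)$. Moreover, $\partial_x^3\Phi_k$ is bounded on $\{y\ge(k+1)h\}$ independently of $\rho$. So (7) gives, for small $\rho$,
$$\partial_x^3\Phi_{k+1}\ge\frac{c_0M(i\rho)}{2\alpha h^2\rho^2}\qquad\text{on }Q_{z,i}.$$
Let $Z_{k+1}$ be the union of $Z_k$ and the kept parallelograms. Then property 3 holds.

Each $Q_{z,i}$ has horizontal width $\gamma h\rho$, and its long sides have $|dx/dy|\le3$. Consider the middle third of each horizontal section with $2h\le\alpha\le\sqrt h/2$. There, the distance to the complement is at least $ch\rho$. The gain of $Q_{z,i}$ is therefore at least
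$$c\int_{2h}^{\sqrt h/2}(h\rho)^3\,\frac{M(i\rho)}{\alpha h^2\rho^2}\,d\alpha\ \ge\ c'\rho M(i\rho)\,h\log\tfrac1h .$$
Thus this step adds a gain of at least $c\,h\log\frac1h$ times the total mass of $\mathcal B_k$.

*Step 3: conclusion.* By (6) and convergence of Riemann sums, each step retains at least a fraction $1-2C_0h\log\frac1h$ of the mass. The mass therefore stays at least $\frac12$ for $n$ steps, and
$$\mathcal G(\Phi_n,Z_n)\ge c\,nh\log\tfrac1h\ge c'.$$
Property 4 gives $\|\Phi_n\|_*\le\|\Phi\|_*+2\sup_s\|\epsilon_{n,s}\|_{\mathrm{TV}}$. All added terms are supported in $\{|x|\le2/a+17,\ |y|\le5\}$.

Finally, set $\Phi'=\Phi+(\Phi_n-\Phi)*\phi$, where $\phi$ is a smooth probability density with very small support around the origin. We have
$$\|\Phi_n*\phi\|_*\le\|\Phi_n\|_*,\qquad\|\Phi-\Phi*\phi\|_*\le\|\partial_x^2(\Phi-\Phi*\phi)\|_1 .$$
As the support shrinks, the last quantity tends to zero and $\partial_x^3\Phi'\to\partial_x^3\Phi_n$ uniformly on $Z_n$. Take $Z=Z_n$. ∎

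**Theorem A.4 (Lines cannot replace the curve).** *For every $K>0$, there are probability measures on the unit disc with $W_2^2>K\,\mathrm{MSW}$. There are also normalized diagrams with*
$$W_{2,\Delta}(X,Y)^2>K\,\mathrm{MSW}(\bar X,\bar Y).$$

*Proof.* Fix a smooth $\Phi^\circ$ supported in $[-4,4]\times[0,1]$ and a function $\omega\in C_c^\infty((-1,1)^2)$ such that $0\le\omega\le1$ and $\iint\omega\,T_s\Phi^\circ=3$. Integration by parts gives $\iint\omega\,T_s\Phi=\iint\partial_t^2\omega\,R_s\Phi$. So there is $\eta_0\in(0,\frac18)$ such that every $\Phi\in C_c^\infty$ with $\|\Phi-\Phi^\circ\|_1\le\eta_0$ has $\iint\omega\,T_s\Phi\ge2$. Each such $\Phi$ admits a function $g$ as in Proposition A.3.

Start from $\Phi^\circ$ and the single interval $[0,1]$. Apply the proposition successively to each interval $J$ of the current generation. Each time, choose $\eta<|J|/8$, in such a way that the sum of all the values of $\eta$ ever used is below $\eta_0$. Then delete $(y_0-2\eta,y_0+2\eta)$ from $J$. The remaining closed intervals form the next generation.

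Every generation has total length at least $\frac12$. The certificates are disjoint, and each perturbation vanishes near all earlier certificates. After $k$ generations we have a smooth $\Phi$ supported in $[-4,4]\times[0,1]$. By (4) and (5), the density $\sigma=\partial_x^3\Phi$ satisfies
$$\mathrm{MSW}(\sigma_+,\sigma_-)\le\|\Phi^\circ\|_*+1,\qquad W_2(\sigma_+,\sigma_-)^2\ge ck .$$
Normalizing the masses leaves the ratio unchanged, and a fixed similarity changes it by a fixed factor. This proves the first claim.

For the second claim, choose the similarity so that the $y$-axis becomes parallel to $\Delta$. Also make the rectangle land in a disc inside the persistence triangle whose diameter is smaller than its distance to $\Delta$. The resulting probability measures satisfy $\Pi_\#\mu=\Pi_\#\nu$, because the $y$-marginal of $\sigma$ vanishes.

Take $N$-point diagrams in this disc with $X_N/N\to\mu$ and $Y_N/N\to\nu$ weakly [2]. Matching two points is always cheaper than sending both to $\Delta$. Therefore
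$$N^{-1}W_{2,\Delta}(X_N,Y_N)^2=N^{-1}W_2(X_N,Y_N)^2\to W_2(\mu,\nu)^2 .$$
On the other hand,
$$N^{-1}\mathrm{MSW}(\bar X_N,\bar Y_N)\le N^{-1}\big(\mathrm{MSW}(X_N,Y_N)+W_1(\Pi_\#X_N,\Pi_\#Y_N)\big)\to\mathrm{MSW}(\mu,\nu).$$
Take $k$ large, and then $N$ large. ∎

### A.2 The planar upper bound

We use the following result [4, Theorem 3.1]. If $\mu,\nu$ are probability measures with finite second moments and equal barycenters, then
$$W_2(\mu,\nu)^2\le4\sup\Big\{\int f\,d(\mu-\nu):\operatorname{Lip}(\nabla f)\le1\Big\}.\tag{8}$$

**Theorem A.5 (Doubly logarithmic loss).** *Let $\mu\ne\nu$ be probability measures on the unit disc, and let $\varepsilon=\mathrm{SW}(\mu,\nu)$. Then*
$$W_2(\mu,\nu)^2\le C\varepsilon\log\log(16+1/\varepsilon).$$

*Proof.* We may assume that $n=\log(1/\varepsilon)$ is at least $e^2$. The barycenters differ by at most $\pi\varepsilon/2$, since their projections differ by at most $w_\theta$. Translating $\nu$ to match them changes $W_2$ and $\mathrm{SW}$ by at most that amount. So we may assume equal barycenters, supports in $B_2$, and $\mathrm{SW}\le3\varepsilon$.

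*Step 1: reduction to a Hilbert transform.* In (8), subtract from $f$ its first-order Taylor polynomial at the origin. Then multiply by a cutoff equal to $1$ on $B_2$ and supported in $B_4$. The result has bounded Laplacian, so
$$W_2^2\le C\|\mathcal N\|_{L^1(B_4)},\qquad\mathcal N=\tfrac1{2\pi}\log|\cdot|*\sigma .$$
Insert the identity $\log|z|=\frac1\pi\int\langle s\rangle^{-2}\log|x-sy|\,ds$. The range $|s|>1$ becomes the range $|s|<1$ after exchanging $x$ and $y$, because $\sigma$ annihilates constants. It therefore suffices to bound
$$\mathcal N_1(x,y)=\frac1{2\pi}\,H_x\int_{-1}^1u(x-sy,s)\,\langle s\rangle^{-2}ds$$
in $L^1(\{|y|\le4\})$, where $H_x$ is the Hilbert transform in $x$.

*Step 2: a maximal estimate.* Let $U(t,s)=\int_{-\infty}^tu(t',s)\,dt'$. This function is $1$-Lipschitz in $t$. It vanishes for $|t|>2\langle s\rangle$, because the barycenters agree. Put
$$U^*(z)=\sup_{|s|\le1}|U(\pi_sz,s)|,\qquad\Omega=[-7,7]\times[-4,4].$$
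In the strip $|y|\le4$, the function $U^*$ vanishes outside $\Omega$.

By Section 2.2, $V=\beta U$ satisfies $\|V\|_1+\|\partial_tV\|_1\le C\varepsilon$ and has its spectrum in the region (3). Let $V=\sum_{j\ge0}V_j$ be its inhomogeneous Littlewood–Paley decomposition in $t$. Then $\|V_j\|_1\le C2^{-j}\varepsilon$, and $V_j$ has spectrum in a ball of radius $C2^j$. Bernstein's inequality gives $\|\nabla V_j\|_1\le C\varepsilon$.

Let $j_0=\lceil\log_2(1/\varepsilon)\rceil$. Since $V$ is Lipschitz in $t$, we have $|V-\sum_{j\le j_0}V_j|\le C\varepsilon$. Each $V_j$ vanishes at infinity, so on $\Omega$,
$$U^*(x,y)\le C\varepsilon+C\sum_{j\le j_0}\int|\nabla V_j|(x-sy,s)\,ds .$$
Integrating gives
$$\int_\Omega U^*\le Cn\varepsilon.\tag{9}$$

*Step 3: truncation.* Put $a_k=2^k\varepsilon$, and let $\Theta_k$ be the nearest-point projection onto $[-a_k,a_k]$. Set $U_0=\Theta_0(U)$ and $U_k=\Theta_k(U)-\Theta_{k-1}(U)$ for $k\ge1$. Then $U=\sum U_k$ is a finite sum, $|U_k|\le a_k$, and $\sum|\partial_tU_k|=|u|$ almost everywhere. Define
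$$m_k=\int_{-1}^1\!\!\int|\partial_tU_k|\,dt\,ds,\qquad F_k(x,y)=\int_{-1}^1U_k(x-sy,s)\langle s\rangle^{-2}ds,$$
and $S_k=\{F_k\ne0\}\cap\Omega$. For $k\ge1$ we have $S_k\subset\{U^*>a_k/2\}$. Using (9),
$$\sum_km_k\le C\varepsilon,\qquad\|\partial_xF_k\|_{L^1(\Omega)}\le8m_k,\qquad\sum_ka_k|S_k|\le Cn\varepsilon.\tag{10}$$

Plancherel's theorem in $x$, and then in $y$, yields
$$\|\partial_xF_k\|_2^2\le C\int_{-1}^1\!\!\int|\xi|\,|\hat U_k(\xi,s)|^2d\xi\,ds=C'\int_{-1}^1\!\!\int_0^\infty\|U_k(\cdot+r,s)-U_k(\cdot,s)\|_2^2\,\frac{dr}{r^2}\,ds .$$
The squared norm in the last integral is at most the product of the $L^\infty$ and $L^1$ norms. It is thus at most $\min(r,2a_k)\min(r,C)\|\partial_tU_k(\cdot,s)\|_1$. Hence $\|\partial_xF_k\|_2^2\le Cna_km_k$. By Cauchy–Schwarz and (10),
$$\sum_k|S_k|^{1/2}\|\partial_xF_k\|_2\le Cn\varepsilon.\tag{11}$$

*Step 4: extrapolation.* Let $0<\vartheta\le\frac12$, and let $g$ have mean zero and support in an interval $I$. Then
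$$\|Hg\|_1\le\frac C\vartheta\,\|g\|_1^{1-\vartheta}\big(|I|^{1/2}\|g\|_2\big)^\vartheta.\tag{12}$$
Indeed, the integral outside $3I$ is at most $C\|g\|_1$, by cancellation. On $3I$, use Hölder's inequality and the bound $\|H\|_{L^p\to L^p}\le C/(p-1)$ [11], with $1/p=1-\vartheta/2$.

Apply (12) to the restriction of $\partial_xF_k(\cdot,y)$ to each component of $\{x:F_k(x,y)\ne0\}$. These restrictions have mean zero, and their sum is $\partial_xF_k(\cdot,y)$. Sum over the components, integrate over $|y|\le4$, and sum over $k$. Hölder's inequality, Cauchy–Schwarz, (10) and (11) give
$$\int_{|y|\le4}|\mathcal N_1|\le\frac C\vartheta\,\varepsilon^{1-\vartheta}(n\varepsilon)^\vartheta .$$
Choose $\vartheta=1/\log n$. ∎

**Corollary A.6 (Dependence on the number of points).** *For normalized diagrams with $N=|X|+|Y|$,*
$$W_{2,\Delta}(X,Y)^2\le C\log\log(16+N)\,\mathrm{SW}(\bar X,\bar Y).$$

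*Proof.* Assume $X\ne Y$, and put $\Sigma=\mathrm{SW}(\bar X,\bar Y)$. The persistence triangle lies in a unit disc. Theorem A.5, applied to $\bar X/N$ and $\bar Y/N$, gives
$$W_{2,\Delta}^2\le C\Sigma\log\log(16+N/\Sigma).$$
This suffices when $\Sigma\ge N^{-4}$. Otherwise, the bound $W_{1,\Delta}\le CN^2\Sigma$ of [8, Section 3.2] gives $W_{2,\Delta}^2\le W_{1,\Delta}^2\le CN^4\Sigma^2\le C\Sigma$. ∎

### A.3 Dimensions at least three

Call a family of dyadic cubes in $\mathbb R^d$ *$\Lambda$-thin* if, for all $r\le\ell$, every axis-parallel cube of side $\ell$ contains at most $\Lambda\ell/r$ members of side $r$. For $v\in L^1(\mathbb R^d)$ and a dyadic cube $P=I\times J\subset\mathbb R\times\mathbb R^{d-1}$ of side $\ell(P)$, put
$$V_P(s)=\int_I|v(t,s)|\,dt,\qquad c_P=|J|\Big(\frac1{|J|}\int_JV_P^{1/3}\Big)^3 .$$

**Lemma A.7 (A Carleson-type embedding).** *Let $d\ge3$ and $\Lambda\ge1$. Every $\Lambda$-thin family $\mathcal Z$ satisfies*
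$$\sum_{P\in\mathcal Z}c_P\le C\log(2\Lambda)\,\|v\|_1 .$$

*Proof.* We may assume that $\mathcal Z$ is finite. Let $m=\lceil\log_2(2\Lambda)\rceil$, and split $\mathcal Z$ into $m$ classes according to $\log_2\ell(P)$ modulo $m$. It suffices to bound the sum over one class by $C\|v\|_1$.

For $P=I\times J$ in the class and $s\in J$, let $n_P(s)\ge1$ count the members $I'\times J'\subseteq P$ of the class with $s\in J'$. By thinness, and since $d\ge3$,
$$\frac1{|J|}\int_Jn_P\le1+\sum_{i\ge1}\Lambda\,2^{-im(d-2)}\le2 .$$
Apply Hölder's inequality to $V_P^{1/3}=(V_Pn_P^{-2})^{1/3}n_P^{2/3}$. This gives
$$c_P\le4\int_P|v(t,s)|\,n_P(s)^{-2}\,dt\,ds .$$
The members containing a given point $(t,s)$ form a chain, along which the integers $n_P(s)$ strictly increase. The sum of $n_P(s)^{-2}$ over this chain is therefore at most $\pi^2/6$. ∎

We use Zighem's inequality [20, Theorem 1.3] in the following form. Let $\phi$ be a smooth even probability density supported in $B_1$, and let $\phi_k=2^{kd}\phi(2^k\cdot)$. For probability measures on $B_1$,
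$$W_d(\mu,\nu)^d\le\frac{10^d}2\sum_{k\ge0}2^{-kd}\|(\mu-\nu)*\phi_k\|_1.\tag{13}$$

**Theorem A.8 (The critical inequality).** *Let $d\ge3$. All probability measures on $B_1\subset\mathbb R^d$ satisfy*
$$W_d(\mu,\nu)^d\le C_d\,\mathrm{SW}(\mu,\nu).$$

*Proof. Step 1: duality.* Each partial sum of the series in (13) equals $\int f\,d\sigma$, where
$$f=\sum_{k\le k_0}2^{-kd}g_k*\phi_k,\qquad|g_k|\le\mathbf 1_{B_2}.$$
The function $f$ is smooth, bounded by $C$, and supported in $B_3$. We must show that $|\int f\,d\sigma|\le C\,\mathrm{SW}$.

Let $\psi$ be any Schwartz function on $\mathbb R$ whose spectrum avoids the origin, and put $\psi_j=2^j\psi(2^j\cdot)$. Taylor's formula gives
$$\|\psi_j*_x(g_k*\phi_k)\|_\infty\le C_\psi\min(1,2^{(k-j)(d+1)}).$$
Summing over $k$,
$$\|\psi_j*_xf\|_\infty\le C_\psi2^{-jd}.\tag{14}$$

Write $\int f\,d\sigma$ by Parseval's formula. Split frequency space by an even, $0$-homogeneous partition of unity into $d$ cones, such that in the $l$-th cone the norm is at most $2\sqrt d$ times the modulus of the $l$-th coordinate. By symmetry, we only treat the first cone. In the coordinates $(\xi,-\xi s)$, its contribution is a constant times
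$$\int_{|s|\le2\sqrt d}\Gamma(s)\int i\xi|\xi|^{d-1}\,\hat u(\xi,s)\,\widehat{R_sf}(-\xi)\,d\xi\,ds,\qquad0\le\Gamma\le1 .$$

Now fix $\psi$ with $\hat\psi$ real, even, supported in $\{\frac12\le|\xi|\le2\}$, and such that $\sum_{j\in\mathbb Z}\hat\psi(2^{-j}\xi)^2=1$ for $\xi\ne0$. Insert this partition. The terms with $j<0$ together contribute at most $C\,\mathrm{SW}$.

For $j\ge0$, let $h_j$ be obtained from $f$ by applying the multiplier $i\xi|\xi|^{d-1}\hat\psi(2^{-j}\xi)$ in $x$. By (14), $|h_j|\le C$. Also, $h_j$ vanishes for $|y|>3$. Put
$$v=\beta u,\qquad v_j=\psi_j*_tv,\qquad b_j(t,s)=R_sh_j(t).$$
By Parseval's formula in $t$ and (3), it remains to prove
$$\sum_{j\ge0}\iint|v_j|\,|b_j|\le C\|v\|_1.\tag{15}$$

*Step 2: $b_j$ is large only on thin families.* Clearly $|b_j|\le C_1$ for a constant $C_1$. We claim that every cube $P_0$ of side $\ell\ge2^{-j}$ satisfies
$$\int_{P_0}|b_j|^2\le C\ell\,2^{-j(d-1)}.\tag{16}$$
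Let $(t_0,s_0)$ be its center. Write $h_j=\tilde\psi_j*_x(h'+h'')$. Here $\tilde\psi$ is a fixed Schwartz function whose transform is supported in an annulus and equals $1$ on $\operatorname{supp}\hat\psi$. The function $h'$ is the restriction of $h_j$ to the slab $|x-t_0-s_0\cdot y|\le C_2\ell$, and $h''=h_j-h'$.

For $C_2$ large, the hyperplanes indexed by $P_0$ stay at horizontal distance at least $\ell$ from the complement of the slab when $|y|\le3$. So $h''$ contributes $O((2^j\ell)^{-d})$ to $b_j$ on $P_0$, which is acceptable in (16). For $h'$, Plancherel's theorem and the Jacobian $|\xi|^{d-1}$ give
$$\iint|R_s(\tilde\psi_j*_xh')|^2\le C2^{-j(d-1)}\|h'\|_2^2\le C2^{-j(d-1)}\ell .$$
This proves (16).

For a dyadic cube $P$ of side $2^{-j}\le1$, let $b_P$ be the quadratic mean of $b_j$ on $P$. By (16), for each $k\ge0$ the family
$$\mathcal Z_k=\{P:\ 2^{-k-1}C_1<b_P\le2^{-k}C_1\}$$
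is $C4^k$-thin. For $a\in\mathbb Z^d$, the shifted family $\{P+a\ell(P):P\in\mathcal Z_k\}$ is then $C4^k\langle a\rangle$-thin.

*Step 3: the spectral constraint.* By (3), $v_j$ has spectrum in a ball of radius $C2^j$. Any integrable $F$ with such a spectrum satisfies $\|F\|_\infty\le C2^{jd}\|F\|_1$. Hence it satisfies the Plancherel–Pólya–Nikol'skii inequality [18]
$$\|F\|_\infty^{1/3}\le C2^{jd}\int|F|^{1/3}.$$
Apply this to $v_j$ multiplied by a band-limited Schwartz bump at scale $2^{-j}$, centered at any point of a dyadic cube $P$ of side $2^{-j}$. For $t$ in a dyadic interval $I$ of that length, we also have
$$|v_j(t,s)|\le C_M2^j\sum_{l\in\mathbb Z}\langle l\rangle^{-M}\int_{I+l2^{-j}}|v(t',s)|\,dt'$$
for every $M$. By subadditivity of the cube root, these two estimates give
$$\sup_P|v_j|^{1/3}\le C\sum_{a\in\mathbb Z^d}\langle a\rangle^{-d-1}\big(c_{P+a\ell(P)}/|P|\big)^{1/3}.$$
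Jensen's inequality then yields
$$|P|\sup_P|v_j|\le C\sum_a\langle a\rangle^{-d-1}c_{P+a\ell(P)}.$$

Finally, $\int_P|v_j||b_j|\le b_P|P|\sup_P|v_j|$. By Step 2 and Lemma A.7, the left side of (15) is at most
$$C\sum_{k\ge0}2^{-k}\sum_{a\in\mathbb Z^d}\langle a\rangle^{-d-1}\log\big(C4^k\langle a\rangle\big)\,\|v\|_1\le C'\|v\|_1 .$$
This proves (15) and the theorem. ∎
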